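# CMI Bounds for Realizable VC Learning: Optimality up to an Iterated Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic test of the conditional mutual information (CMI) framework is whether it recovers the optimal rate $d/n$ for realizable learning of a class of VC dimension $d$ from $n$ examples. This requires a learner with CMI $O(d)$ and $O(d)$ training errors. Steinke and Zakynthinou (2020) obtained CMI $O(d\log n)$. Hanneke and Wang (2026) removed the logarithm for the evaluated CMI, which depends only on the losses, and left the question for the CMI open. We prove that every VC class has a consistent learner whose CMI is $O(d(\log^*(n/d))^2)$ on every realizable supersample. Moreover, for every fixed $k$, CMI $O(d)$ is compatible with training error $O((d/n)\log^{(k)}(n/d))$, where $\log^{(k)}$ is the $k$-fold logarithm. For proper learners, we determine the tradeoff between information and training error. In particular, the smallest training error compatible with CMI $O(d)$ is of order $(d/n)\log^2(n/d)$. We apply the results to learning several tasks with a shared representation.

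## 1 Introduction

Information-theoretic generalization bounds control the test loss through the information that a learner reveals about its training data. In the CMI framework [1], the training set is a random half of a supersample, and one measures what the output reveals about which half was used. For this framework to serve as a general theory of generalization, it should reproduce the minimax rates of classical learning theory. Hellström and Durisi [2] pursued this program for meta learning. They bound the information by the logarithm of a growth function, which loses a logarithmic factor in the sample size. This loss is already present in single-task learning, and it is the subject of this paper.

**Classical learning theory.** For realizable classification with VC dimension $d$, the minimax expected risk is of order $d/n$ [3, 4]. Proper learners, whose output must belong to the class, can be worse by a logarithmic factor [5].

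**CMI bounds for VC classes.** Steinke and Zakynthinou [1] showed that an empirical risk minimizer that breaks ties by a fixed order has CMI $O(d\log n)$. They asked whether $O(d)$ is possible [6]. Haghifam, Dziugaite, Moran and Roy [7, 8] ruled this out for proper learners with training error $O(d/n)$, and conjectured a positive answer for improper learners [7, Conj. 2]. They also bounded the CMI by the size of a stable compression scheme. However, such schemes can require size $\Omega(d^2)$ [9].

**Evaluated CMI.** The evaluated CMI (e-CMI) replaces the output by its losses on the supersample. Hanneke and Wang [10] constructed a learner with e-CMI $O(d)$ and training error $O(d/n)$, and state the corresponding question for the CMI as open. The CMI is harder to control, since a classifier can reveal its training set through its values outside the supersample.

**Contributions.** Our main result, Theorem 3, gives every VC class a consistent learner with
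$$\mathrm{CMI}=O\big(d\,(\log^*(n/d))^2\big).$$
This establishes the conjecture of [7] up to the factor $(\log^*(n/d))^2$, which we have not been able to remove. Theorem 4 shows that the optimal CMI of proper learners with $r$ training errors is of order
$$\min\{d\log(n/d),\; d^2\log^2(n/d)/r\},$$
up to an additive $O(d)$. Section 4 gives consequences for risk bounds and representation learning.

The central observation is the following. Represent each labeling of the sample by the first hypothesis that produces it. Deleting an example removes a representative only along an edge of the one-inclusion graph. If we draw a labeling from a distribution that varies slowly along these edges, the density bound of [3] implies that only $O(d)$ deletions remove its representative, on average.

Several ingredients come from earlier work. Ordered representatives appear in [1], and Gibbs sampling over representatives is used in private learning [11]. Our two-level rule is a nested logit model [12], related to the multiscale Gibbs distributions of [13]. Leave-one-out stability was connected to information in [14, 1]. Training new hypotheses on the errors and disagreements of earlier ones goes back to Schapire [15].

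## 2 Problem Setup and Notation

Let $\mathcal Z=\mathcal X\times\{0,1\}$, and let $\mathcal G\subseteq\{0,1\}^{\mathcal X}$ have VC dimension at most $d$, where $1\le d\le n$. The loss is $\ell(g,(x,y))=1\{g(x)\ne y\}$. A sample or distribution is *realizable* if some $g\in\mathcal G$ has zero loss on it.

A supersample is an array $\tilde z\in\mathcal Z^{n\times2}$. The membership vector $S$ is uniform on $\{0,1\}^n$. The training set is $\tilde z_S=(\tilde z_{j,S_j})_{j=1}^n$, and the remaining entries form the test set. For a randomized learner $\mathcal A$, define
$$\mathrm{CMI}(\mathcal A)=\sup_{\tilde z\text{ realizable}} I(\mathcal A(\tilde z_S);S),\qquad \mathrm{CMI}_{\mathcal D}(\mathcal A)=I(\mathcal A(\tilde Z_S);S\mid\tilde Z),$$
where the entries of $\tilde Z$ are drawn independently from $\mathcal D$. For realizable $\mathcal D$, we have $\mathrm{CMI}_{\mathcal D}(\mathcal A)\le\mathrm{CMI}(\mathcal A)$.

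Let $\mathrm{err}(\mathcal A)$ be the supremum, over realizable samples of size $n$, of the expected *number* of training errors. The learner is *consistent* if $\mathrm{err}(\mathcal A)=0$.

We fix a well-ordering of $\mathcal G$. For a sample $z$, the set of *representatives* $\mathcal R(z)$ contains the first hypothesis with each attainable loss vector on $z$. We write $z^{-j}$ for $z$ with its $j$th example deleted.

Logarithms are natural, and $c,C$ denote positive universal constants. We set
$$\Lambda(x)=1+\log(1+x),\qquad \operatorname{Log}x=\max\{1,\log x\}.$$
The $k$-fold iterate of $\operatorname{Log}$ is $\operatorname{Log}^{(k)}$, and $\log^*x$ is the least $k\ge1$ with $\operatorname{Log}^{(k)}x=1$.

For a fixed supersample, our learners have finitely many possible outputs. When averaging over supersamples we make the usual measurability assumptions, which hold for countable classes of measurable functions.

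## 3 CMI Bounds for VC Classes

Section 3.1 introduces a sampling rule and bounds its instability. Section 3.2 uses this rule to obtain the main result, and Section 3.3 treats proper learners. All proofs are in Appendix A.

### 3.1 Stability Bounds

A *rule* $P$ assigns a finitely supported distribution $P_z$ to every finite sample $z$. Its *instability* at $z$ is
$$\mathrm{Inst}(P,z)=\sum_j\Delta(P_z,P_{z^{-j}}),\qquad \Delta(P,Q)=\sum_w\frac{(P(w)-Q(w))^2}{P(w)+Q(w)},$$
with $0/0=0$. The parameters of a rule stay fixed when an example is deleted. Instability controls the CMI, also when rules are chosen adaptively.

**Theorem 1 (From instability to CMI).** Suppose that a learner draws $W_1,\dots,W_T$, where $W_t$ is drawn from a rule $P^t$ determined by $W_1,\dots,W_{t-1}$. Then, for every supersample $\tilde z$,
$$I(W_1,\dots,W_T;S)\le 8\sum_{t=1}^T\mathbb E\big[\mathrm{Inst}(P^t,\tilde z_S)\big].$$
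The expectation is over $S$ and the run of the learner on $\tilde z_S$.

Our *two-level Gibbs rule* is specified by disjoint sets $A,B\subseteq\mathcal Z$ and numbers $\alpha,\beta,\gamma\in(0,1]$. It first discards all examples outside $A\cup B$. Call the remaining sample $z$, and let $a(g)$ and $b(g)$ count the errors of $g$ on its examples in $A$ and in $B$.

Partition $\mathcal R(z)$ into groups $\mathcal R_u$ according to the loss vector $u$ on the examples in $A$. The rule draws a group and then a hypothesis in that group, with probabilities
$$P(u)\propto e^{-\alpha|u|}V_u^\gamma,\qquad P(g\mid u)=\frac{e^{-\beta b(g)}}{V_u},\qquad V_u=\sum_{g\in\mathcal R_u}e^{-\beta b(g)}.\tag{1}$$
Here $|u|$ is the number of ones in $u$. Only $g$ is output.

**Theorem 2 (Two-level Gibbs bound).** For every sample $z$, the rule (1) satisfies
$$\mathrm{Inst}(P,z)\le 800d+32\big(\alpha^2\,\mathbb E a(g)+\beta^2\,\mathbb E b(g)\big).\tag{2}$$
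If $z$ is realizable and has $n_A$ examples in $A$ and $n_B$ in $B$, then
$$\alpha\,\mathbb Ea(g)+\gamma\beta\,\mathbb Eb(g)\le d\Lambda\Big(\frac{n_A}{d}\Big)+\gamma d\Lambda\Big(\frac{n_A+n_B}{d}\Big).\tag{3}$$

In (2), choosing the representatives from the data costs only $O(d)$. In (3), a small $\gamma$ makes the error bound on $A$ independent of the size of $B$.

### 3.2 Bounds for Improper Learners

Our learner has $k$ stages of $k$ rounds each. Stage $s$ works on a region $R_s\subseteq\mathcal X$, starting with $R_1=\mathcal X$.

1. Set $A_{s,1}=R_s\times\{0,1\}$.
2. For $t=1,\dots,k$, draw $g_{s,t}$ from (1) with $A=A_{s,t}$ and $B=A_{s,1}\setminus A_{s,t}$. Let $A_{s,t+1}$ be the set of elements of $A_{s,t}$ on which $g_{s,t}$ errs.
3. Let $R_{s+1}$ be the set of $x\in R_s$ on which $g_{s,1},\dots,g_{s,k}$ do not all agree.

The output classifier predicts $g_{s,1}(x)$, where $s$ is the largest index in $\{1,\dots,k\}$ with $x\in R_s$.

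The parameters follow a deterministic schedule. Let $M_1=n/d$ and $m_{s,1}=M_s$, and set
$$M_{s+1}=\min\{M_s,\,4k\Lambda(M_s)^2\},\qquad m_{s,t+1}=\min\{m_{s,t},\,2\Lambda(m_{s,t})^2\}.\tag{4}$$
Round $(s,t)$ uses $\alpha=1/\Lambda(m_{s,t})$, $\beta=1/\Lambda(M_s)$ and $\gamma=\beta/\alpha$.

In units of $d$, each round reduces the number of common errors from $m$ to about $\log^2m$. Each stage reduces the number of disputed examples in a similar way.

**Theorem 3 (Nearly optimal CMI).** For every $k\ge1$, the learner $\mathcal A_k$ above satisfies
$$\mathrm{CMI}(\mathcal A_k)\le Ck^2d,\qquad \mathrm{err}(\mathcal A_k)\le Ck^2d\,\big(\operatorname{Log}^{(k)}(n/d)\big)^2.\tag{5}$$
Furthermore, there is a consistent learner $\mathcal A$ with
$$\mathrm{CMI}(\mathcal A)\le Cd\,\big(\log^*(n/d)\big)^2.\tag{6}$$

For fixed $k$, the learner $\mathcal A_{k+1}$ thus has CMI $O(d)$ and makes $O(d\operatorname{Log}^{(k)}(n/d))$ training errors.

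### 3.3 Bounds for Proper Learners

For proper learners, a single round is optimal.

**Theorem 4 (Proper tradeoff).** For $r\ge0$, let
$$\Phi(r)=\min\Big\{d\Lambda(n/d),\ \frac{d^2\Lambda(n/d)^2}{r}\Big\},$$
where the second term is infinite if $r=0$.

(a) Every class of VC dimension at most $d$ has a proper learner with $\mathrm{err}(\mathcal A)\le r$ and $\mathrm{CMI}(\mathcal A)\le C\Phi(r)+Cd$.

(b) For all $n\ge d$, there is a finite class of VC dimension $d$ such that, for every $r$, every proper learner with $\mathrm{err}(\mathcal A)\le r$ has $\mathrm{CMI}_{\mathcal D}(\mathcal A)\ge c\Phi(r)-Cd$ for some realizable $\mathcal D$.

Hence, a proper learner with CMI $O(d)$ needs order $d\log^2(n/d)$ training errors in the worst case. The argument of [7] passes through the risk of proper learners, which involves only one logarithm. The second logarithm is a cost of limiting the information.

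## 4 Expressiveness of the Bounds

### 4.1 Minimax Risk Bounds

For a consistent learner and every realizable supersample, one has [1]
$$\mathbb E[\text{number of test errors}]\le \frac{I(\mathcal A(\tilde z_S);S)}{\log 2}.\tag{7}$$

**Corollary 1.** For the learner in (6), the CMI bound (7) certifies an expected risk of at most $C(d/n)(\log^*(n/d))^2$ under every realizable distribution.

Since the minimax risk is of order $d/n$, inequality (7) also shows that consistent learners need CMI $\Omega(d)$ in the worst case. Thus, (6) is optimal up to its iterated logarithms.

### 4.2 Representation Learning

Following [2], let $\mathcal H$ be a class of representations with Natarajan dimension $d_N$ and range of size $N\ge2$. Let $\mathcal F$ be a class of binary task-specific functions with VC dimension $d_{\rm VC}\ge1$. We observe $n$ examples from each of $\hat n$ tasks. Task $i$ is labeled by $f_i\circ h$, where $f_i\in\mathcal F$ and $h\in\mathcal H$ is shared.

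**Corollary 2.** There is a consistent learner whose $\hat n$ output classifiers have joint CMI at most $C(d_N\log N+\hat nd_{\rm VC})(\log^*n)^2$. Its expected test loss, averaged over the observed tasks, is at most
$$C\Big(\frac{d_N\log N}{n\hat n}+\frac{d_{\rm VC}}{n}\Big)(\log^*n)^2.$$

The growth-function argument in [2] bounds the e-CMI of any learner with outputs in the class, with factors $\log(n\hat n)$ and $\log n$. Corollary 2 bounds the full CMI of one improper learner, with $(\log^*n)^2$ in their place.

The restriction to observed tasks matters. Let $x$ be uniform on $\{0,1\}^2$, let $\mathcal H$ contain the two coordinate maps, and let $\mathcal F$ contain the identity and negation. Let each task be $y=x_1$ or $y=x_2$ with equal probability. One observed task can be fitted exactly, but either representation incurs loss at least $1/4$ on a new task, for every $n$. The bound for unobserved tasks in [2, Cor. 5] therefore cannot hold as stated, and we do not use it.

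## 5 Conclusions

We showed that the CMI of the output classifier recovers the optimal realizable rate for every VC class, up to $(\log^*(n/d))^2$. We also determined the tradeoff between information and training error for proper learners. Our learners enumerate the labelings of the sample, so they are not efficient in general.

The exact conjecture of [7] is not proved here. The remaining factor arises because we pay $O(d)$ for each of the $k^2$ hypotheses, even when later hypotheses make earlier ones redundant.

## Appendix A: Proofs

Section A.1 collects auxiliary facts. The later sections follow the order of the main text.

**Notation summary.** All norms are Euclidean, and $\sqrt P$ denotes the vector of square roots of a distribution $P$. Since $p+q\le(\sqrt p+\sqrt q)^2\le2(p+q)$,
$$\|\sqrt P-\sqrt Q\|^2\le\Delta(P,Q)\le2\|\sqrt P-\sqrt Q\|^2.\tag{8}$$
The loss vectors of $\mathcal G$ on a sample $z$ of size $m$ form a subset of $\{0,1\}^m$ of VC dimension at most $d$. The Sauer–Shelah lemma therefore gives, for all $m\ge0$,
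$$\log|\mathcal R(z)|\le d\Lambda(m/d).\tag{9}$$
An *edge* is an unordered pair of binary vectors that differ in exactly one coordinate.

### A.1 Useful Lemmas

The first lemma is a standard weighted form of the one-inclusion density bound; see [16].

**Lemma 1 (Weighted density).** If $p$ is a distribution on a set $U\subseteq\{0,1\}^m$ of VC dimension at most $d$, then
$$\sum_{\text{edges }\{u,v\}\subseteq U}\min\{p(u),p(v)\}\le d.$$

*Proof.* By [3], a set $U'$ of VC dimension at most $d$ contains at most $d|U'|$ edges. Apply this to $U'=\{u:p(u)>\tau\}$ and integrate over $\tau>0$. ∎

**Lemma 2 (Partial normalization).** For $\gamma\in[0,1]$, let $\varphi_\gamma(f)=\|f\|^{\gamma-1}f$. For nonzero vectors $f,f'$,
$$\|\varphi_\gamma(f)-\varphi_\gamma(f')\|\le2\|f\|^{\gamma-1}\|f-f'\|.$$

*Proof.* The difference equals
$$\|f\|^{\gamma-1}(f-f')+(\|f\|^{\gamma-1}-\|f'\|^{\gamma-1})f'.$$
With $\tau=\|f'\|/\|f\|$, the second term has norm $\|f\|^\gamma|\tau-\tau^\gamma|$. Since $\tau^\gamma$ lies between $\tau$ and $1$, this is at most $\|f\|^\gamma|\tau-1|\le\|f\|^{\gamma-1}\|f-f'\|$. ∎

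The next lemma is a version of the subadditivity of the squared Hellinger distance; compare [17]. The histories are averaged under $P$ alone.

**Lemma 3 (Subadditivity).** Let $P$ and $Q$ be laws of $(W_1,\dots,W_T)$, generated by finitely supported transition kernels $P_t$ and $Q_t$. Then
$$\Delta(P,Q)\le4\sum_{t=1}^T\mathbb E_P\,\Delta\big(P_t(\cdot\mid W_{<t}),Q_t(\cdot\mid W_{<t})\big).$$

*Proof.* Let $\rho_t=Q_t(W_t\mid W_{<t})/P_t(W_t\mid W_{<t})$ and $\psi(x)=1/(1+x)$. The identity $(p-q)^2/(p+q)=p+q-4pq/(p+q)$ gives
$$\Delta(P,Q)=4\big(\mathbb E_P\psi(\rho_1\cdots\rho_T)-\psi(1)\big).$$
Condition on $W_{<t}$, and write $x=\rho_1\cdots\rho_{t-1}$ and $\rho=\rho_t$. Then
$$\begin{aligned}
\mathbb E\psi(x\rho)-\psi(x)&=\frac{x(1-\mathbb E\rho)}{(1+x)^2}+\mathbb E\frac{x^2(\rho-1)^2}{(1+x)^2(1+x\rho)}\\
&\le(1-\mathbb E\rho)+\mathbb E\frac{(\rho-1)^2}{1+\rho}.
\end{aligned}$$
Here we used $\mathbb E\rho\le1$ and $x^2(1+\rho)\le(1+x)^2(1+x\rho)$. The term $1-\mathbb E\rho$ is the mass of $Q_t$ outside the support of $P_t$, so the last line equals $\Delta(P_t,Q_t)$. Take expectations and sum over $t$. ∎

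**Lemma 4 (Iteration).** For $\kappa\ge1$, let $F_\kappa(x)=4\kappa\Lambda(x)^2$. For $x\ge1$ and $i\ge1$, its $i$th iterate satisfies
$$F_\kappa^{(i)}(x)\le64\kappa\log^2(5e\kappa)\,\big(\operatorname{Log}^{(i)}x\big)^2.$$

*Proof.* Let $q=4\log(5e\kappa)\ge10$ and $\lambda_i=\Lambda(F_\kappa^{(i-1)}(x))$. It suffices to show that $\lambda_i\le q\operatorname{Log}^{(i)}x$. We have $\lambda_1\le3\operatorname{Log}x$. Inductively,
$$\lambda_{i+1}\le q/4+2\log\lambda_i\le(q/4+2\log q+2)\operatorname{Log}^{(i+1)}x\le q\operatorname{Log}^{(i+1)}x.\qquad∎$$

### A.2 Proofs for Section 3.1

*Proof of Theorem 1.* Let $S^{\oplus j}$ be $S$ with bit $j$ flipped. The logarithmic Sobolev inequality on the cube [18] states that every $f:\{0,1\}^n\to\mathbb R$ satisfies
$$\mathbb E[f^2\log f^2]-\mathbb E[f^2]\log\mathbb E[f^2]\le\frac12\sum_j\mathbb E\big(f(S)-f(S^{\oplus j})\big)^2.$$
Let $P_z$ be the law of $W=(W_1,\dots,W_T)$ on input $z$. Apply the inequality to $f(s)=\sqrt{P_{\tilde z_s}(w)}$ and sum over $w$. This gives
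$$I(W;S)\le\frac12\sum_j\mathbb E\big\|\sqrt{P_{\tilde z_S}}-\sqrt{P_{\tilde z_{S^{\oplus j}}}}\big\|^2.$$
The two samples in the $j$th term coincide after their $j$th examples are deleted, and $S^{\oplus j}$ is uniform. By the triangle inequality and (8),
$$I(W;S)\le2\sum_j\mathbb E\,\Delta\big(P_{\tilde z_S},P_{\tilde z_S^{-j}}\big).$$
Now apply Lemma 3 to each term. For every $j$, the history is averaged under the same law $P_{\tilde z_S}$, so the sum over $j$ can be moved inside the expectation. ∎

*Proof of Theorem 2.* We begin with (3). Let $\Xi=\sum_ue^{-\alpha|u|}V_u^\gamma$. By realizability, some representative has $a(g)=b(g)=0$, so $\Xi\ge1$. For $g\in\mathcal R_u$, definition (1) gives
$$\alpha a(g)+\gamma\beta b(g)=-\log P(u)-\gamma\log P(g\mid u)-\log\Xi.$$
The expectation of the right side is at most $H(u)+\gamma H(g\mid u)$, where $H$ denotes entropy. Bounding both entropies by (9) proves (3).

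We turn to (2). Deleting an example outside $A\cup B$ changes nothing, so assume that there are none. Call two members of $\mathcal R(z)$ *$j$-twins* if their loss vectors differ exactly in coordinate $j$. Every loss vector on $z^{-j}$ has one or two extensions to $z$. Hence $\mathcal R(z^{-j})$ is obtained from $\mathcal R(z)$ by removing the later member of each pair of $j$-twins.

Define vectors indexed by $\mathcal R(z)$ by
$$f_u(g)=e^{-\beta b(g)/2}\,1\{g\in\mathcal R_u\},\qquad \Psi=\sum_ue^{-\alpha|u|/2}\varphi_\gamma(f_u).$$
Then $\|f_u\|^2=V_u$, $\|\Psi\|^2=\Xi$ and $\sqrt{P_z}=\Psi/\|\Psi\|$. Let primes denote the corresponding objects for $z^{-j}$, extended by zero. By (8) and Lemma 2 with exponent zero,
$$\Delta(P_z,P_{z^{-j}})\le8\|\Psi-\Psi'\|^2/\Xi.\tag{10}$$
Let $q_j$ be the probability under $P_z$ that the output errs on $z_j$.

*Case $z_j\in B$.* Twins belong to the same group, so no group disappears. The entry $f'_u(g)$ is zero if $g$ is removed, and equals $f_u(g)e^{\beta\ell(g,z_j)/2}$ otherwise. Different groups have disjoint supports. Using Lemma 2 and $e^{\beta/2}-1\le\beta$, we get
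$$\frac{\|\Psi-\Psi'\|^2}{\Xi}\le\frac4\Xi\sum_ue^{-\alpha|u|}V_u^{\gamma-1}\|f_u-f_u'\|^2\le4\big(P_z(g\text{ is removed})+\beta^2q_j\big).$$
The probabilities of two twins differ by a factor of at most $e$. Therefore,
$$P_z(g\text{ is removed})\le e\sum_{j\text{-twins }\{g,g'\}}\min\{P_z(g),P_z(g')\}.$$
Summing over $j$, and using Lemma 1 and (10), gives
$$\sum_{j:z_j\in B}\Delta(P_z,P_{z^{-j}})\le32ed+32\beta^2\,\mathbb Eb(g).\tag{11}$$

*Case $z_j\in A$.* Introduce the intermediate vector
$$\Psi''=\sum_ue^{-\alpha|u^{-j}|/2}\varphi_\gamma(f_u).$$
It satisfies $\|\Psi-\Psi''\|^2\le\alpha^2q_j\Xi$.

To compare $\Psi''$ with $\Psi'$, consider a group $v$ of $z^{-j}$. If $v$ has only one extension $u$, then $f'_v=f_u$, and the two vectors agree on that group.

Otherwise, let $u,\bar u$ be the two extensions, named so that $V_u\ge V_{\bar u}$. Each pair of $j$-twins in $\mathcal R_u\cup\mathcal R_{\bar u}$ has one member in each group, and both members have the same weight $e^{-\beta b(g)}$. The members removed from $\mathcal R_u$ therefore have total weight at most $V_{\bar u}$. The same holds for the surviving members of $\mathcal R_{\bar u}$. Hence $\|f'_v-f_u\|^2\le2V_{\bar u}$, and Lemma 2 yields
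$$\|\varphi_\gamma(f_v')-\varphi_\gamma(f_u)-\varphi_\gamma(f_{\bar u})\|\le2V_u^{(\gamma-1)/2}\sqrt{2V_{\bar u}}+V_{\bar u}^{\gamma/2}\le4V_{\bar u}^{\gamma/2}.$$
Moreover, $e^{-\alpha|v|}V_{\bar u}^\gamma\le e\,\Xi\min\{P(u),P(\bar u)\}$. It follows that
$$\|\Psi''-\Psi'\|^2\le16e\,\Xi\sum_{\{u,\bar u\}}\min\{P(u),P(\bar u)\},$$
where the sum is over the edges between groups in direction $j$. We apply Lemma 1 to the distribution of $u$ and use (10) to obtain
$$\sum_{j:z_j\in A}\Delta(P_z,P_{z^{-j}})\le256ed+16\alpha^2\,\mathbb Ea(g).\tag{12}$$
Adding (11) and (12) proves (2), since $288e<800$. ∎

### A.3 Proofs for Section 3.2

*Proof of Theorem 3.* Fix a realizable sample $z$ of size $n$. Let $\#E$ count its examples in a set $E$, with multiplicity. For $E\subseteq\mathcal X$, we ignore the labels. We claim that
$$\mathbb E\,\#R_s\le dM_s,\qquad \mathbb E\,\#A_{s,t}\le dm_{s,t}.\tag{13}$$

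Both bounds hold for $s=t=1$. Suppose that they hold at round $(s,t)$, and let $a$ and $b$ be the error counts in that round. Since $m_{s,t}\le M_s$, the parameters lie in $(0,1]$. Apply (3) conditionally on the history. As the parameters are deterministic and $\Lambda$ is increasing and concave,
$$\alpha\,\mathbb Ea+\gamma\beta\,\mathbb Eb\le d\Lambda(m_{s,t})+\gamma d\Lambda(M_s)=2d/\alpha.$$
Consequently,
$$\mathbb Ea\le\frac{2d}{\alpha^2}=2d\Lambda(m_{s,t})^2,\qquad \mathbb Eb\le\frac{2d}{\beta^2}=2d\Lambda(M_s)^2.\tag{14}$$
Since $\#A_{s,t+1}=a$ and $A_{s,t+1}\subseteq A_{s,t}$, the second bound in (13) holds for $t+1$.

Every example in $R_{s+1}$ is misclassified by at least one hypothesis of stage $s$. Summing (14) over that stage gives $\mathbb E\,\#R_{s+1}\le4kd\Lambda(M_s)^2$. Together with $R_{s+1}\subseteq R_s$, this completes the induction.

*Training error.* If the output misclassifies an example in $R_s\setminus R_{s+1}$, then all hypotheses of stage $s$ misclassify it. That example belongs to $A_{s,k+1}$. Hence,
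$$\mathrm{err}(\mathcal A_k)\le dM_{k+1}+d\sum_{s=1}^km_{s,k+1}.$$
By (4) and monotonicity, $M_{k+1}\le F_k^{(k)}(n/d)$ and $m_{s,k+1}\le F_1^{(k)}(n/d)$. Lemma 4 and $\log^2(5ek)\le Ck$ give the error bound in (5).

*Information.* The sets used in each round are determined by the earlier hypotheses, so Theorem 1 applies. By (2) and (14), each round has expected instability at most $928d$ on every realizable sample of size $n$. Thus, for every realizable supersample,
$$I\big((g_{s,t})_{s,t};S\big)\le8\cdot928\,k^2d.$$
The output classifier is a function of these hypotheses. Data processing completes the proof of (5).

*Consistency.* Take $k=\log^*(n/d)$, so that $\mathrm{err}(\mathcal A_k)\le Ck^2d$. Append a deterministic rule that outputs the set of training examples misclassified by $\mathcal A_k$. The final classifier corrects its predictions on these examples. A realizable sample has no conflicting labels, so this classifier is consistent.

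Given the earlier hypotheses, deleting a correctly classified example does not change the last rule's output. Since $\Delta\le2$, this rule has expected instability at most $2\,\mathrm{err}(\mathcal A_k)$. Applying Theorem 1 to all $k^2+1$ rules proves (6). ∎

### A.4 Proofs for Section 3.3

Throughout this section, $\Lambda=\Lambda(n/d)$.

*Proof of Theorem 4(a).* If $r<2d\Lambda$, output the first consistent hypothesis, as in [1]. It belongs to $\mathcal R(\tilde z)$, so (9) bounds the CMI by $d\Lambda(2n/d)\le2d\Lambda\le4\Phi(r)$.

If $r\ge2d\Lambda$, use (1) with $A=\emptyset$, $B=\mathcal Z$, $\alpha=\gamma=1$ and $\beta=2d\Lambda/r$. By (3), $\mathbb Eb(g)\le r$. By (2), the instability is at most $800d+128d^2\Lambda^2/r$. Theorem 1 gives the claim. ∎

*Proof of Theorem 4(b).* We construct a random problem in which every hypothesis with few training errors is likely to have substantially more test errors. Selecting such a hypothesis then reveals information about $S$.

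*Construction.* We may assume that $n/d$ exceeds a large universal constant, since otherwise the term $-Cd$ makes the claim trivial. Let
$$N=\lfloor(n/d)^{1/4}\rfloor,\qquad \nu=\frac{n}{dN},\qquad \mathcal X=[d]\times[N]\times\{0,1\}.$$
For $w\in[N]^d$, let $g_w$ be the indicator of $\{(i,w_i,1):i\in[d]\}$. These hypotheses form a class of VC dimension $d$. Set
$$K=10^{-6}\min\Big\{\log N,\frac{d\log^2N}{r}\Big\},\qquad L=\Big\lfloor\frac{\log N}{202K}\Big\rfloor.$$
We have $dK\ge c\Phi(r)$, so we may also assume that $K\ge16$. Since $L-1\ge\log N/(404K)$ and $n/d$ is large,
$$K(L-1)^2\ge4r/d,\qquad KL^2\le\sqrt\nu,\qquad N/\sqrt\nu\le0.01.\tag{15}$$

Let $\pi(l)\propto e^{101Kl}$ on $\{0,\dots,L\}$, and let $\theta_l=Kl^2/\nu\le1/2$. Independently for each block $i$, draw levels $l_{i,1},\dots,l_{i,N}$ i.i.d. from $\pi$, conditioned on at least one of them being zero.

The distribution $\mathcal D$ draws $(i,v)$ uniformly from $[d]\times[N]$, draws the third coordinate from $\mathrm{Bern}(\theta_{l_{i,v}})$, and assigns the label $0$. It is realizable, by choosing an index of level zero in every block.

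Let $\mathbb P$ be the joint law of the levels, the supersample, $S$ and the output $g_W$. Let $\mathbb P_i$ be the same law without the conditioning in block $i$. If needed, we extend the learner arbitrarily to nonrealizable samples. Since $\pi(0)\ge e^{-101KL}/2\ge1/(2\sqrt N)$, the total variation distance between $\mathbb P$ and $\mathbb P_i$ is at most $e^{-\sqrt N/2}\le0.01$.

*Training and test counts.* Let $Y_i$ and $Y_i'$ count the instance $(i,W_i,1)$ in the training and test sets. Let $T_i$ count the training instances with first coordinates $(i,W_i)$. Define the event
$$E_i=\{Y_i\le K(L-1)^2,\ |T_i-\nu|\le\nu^{3/4}\}.$$
We have $\sum_i\mathbb EY_i\le r$. By (15) and Markov's inequality, the first condition fails with probability at most $1/4$ on average over $i$. By Chebyshev's inequality and a union bound over the $N$ possible values of $W_i$, the second fails with probability at most $0.01$. Thus,
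$$\frac1d\sum_i\mathbb P_i(E_i)\ge0.73.\tag{16}$$

Under $\mathbb P_i$, condition on a training set and an output for which $E_i$ holds, and write $Y,Y',T$ for $Y_i,Y_i',T_i$. The posterior probability that $l_{i,W_i}=l$ is proportional to $\pi(l)\theta_l^Y(1-\theta_l)^{T-Y}$.

Put $l_*=\lceil\sqrt{Y/K}\rceil+1\le L$ and $\mu=Kl_*^2$. Then $\sqrt K\le\sqrt\mu-\sqrt Y\le2\sqrt K$, and (15) gives
$$|Y-T\theta_{l_*}|\le4\sqrt{K\mu}+\mu\nu^{-1/4}\le5\sqrt{K\mu},\qquad T\theta_{l_*}(1-\theta_{l_*})\ge\mu/4.$$
The binary KL divergence satisfies $\mathrm{kl}(p\|q)\le(p-q)^2/(q(1-q))$, so $T\,\mathrm{kl}(Y/T\|\theta_{l_*})\le100K$. The likelihood at $l_*$ is therefore at least $e^{-100K}$ times the likelihood at any other level. On the other hand,
$$\pi(l_*)\ge(e^{101K}-1)\sum_{l<l_*}\pi(l).$$
Hence $l_{i,W_i}\ge l_*$ with posterior probability at least $1/2$.

Given such a level, $Y'$ is binomial with some mean $\mu'\ge\mu$. By Chebyshev's inequality, $\sqrt{Y'}\ge\sqrt{\mu'}-\sqrt K/2$ with probability at least $1-4/K\ge3/4$. In that case,
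$$\frac{(Y'-Y)^2}{Y+Y'}\ge(\sqrt{Y'}-\sqrt Y)^2\ge K/4.$$
Combining this with (16), and using $0.73\cdot\frac38-0.01>\frac14$, we find
$$\mathbb E\,\Gamma\ge\frac{dK}{16},\qquad\text{where}\quad \Gamma=\sum_i\frac{(Y_i'-Y_i)^2}{Y_i+Y_i'}.\tag{17}$$

*Change of measure.* Fix a supersample and $w$, and regard $\Gamma$ as a function of a uniform $S$. The totals $t_i=Y_i+Y_i'$ are then fixed, and we omit blocks with $t_i=0$. We can write $Y_i'-Y_i=\sum_j(-1)^{S_j}c_{ij}$, where $\sum_jc_{ij}^2\le t_i$. For each $j$, at most two of the $c_{ij}$ are nonzero.

With independent standard Gaussians $\xi_i$, it follows that
$$\begin{aligned}
\mathbb E_Se^{\Gamma/8}&=\mathbb E_\xi\mathbb E_S\exp\Big(\frac12\sum_j(-1)^{S_j}\sum_i\frac{\xi_ic_{ij}}{\sqrt{t_i}}\Big)\\
&\le\mathbb E_\xi\exp\Big(\frac18\sum_j\Big(\sum_i\frac{\xi_ic_{ij}}{\sqrt{t_i}}\Big)^2\Big)\le\mathbb E_\xi\exp\Big(\frac14\sum_i\xi_i^2\Big)\le2^{d/2}.
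\end{aligned}$$
The Donsker–Varadhan inequality gives $\mathrm{CMI}_{\mathcal D}(\mathcal A)\ge\mathbb E[\Gamma\mid\mathcal D]/8-d$. By (17), some realizable $\mathcal D$ satisfies
$$\mathrm{CMI}_{\mathcal D}(\mathcal A)\ge dK/128-d\ge c\Phi(r)-d.\qquad∎$$

### A.5 Proofs for Section 4

*Proof of Corollary 1.* We verify (7) for a fixed supersample, since Corollary 2 needs it in this form. Suppose that the output $w$ errs on $m$ entries of the supersample. By consistency, all of them are test entries, which determines $m$ bits of $S$. Thus $H(S\mid W=w)\le(n-m)\log2$, and (7) follows. Averaging over the supersample and using (6) proves the corollary. ∎

*Proof of Corollary 2.* Pool the tasks, and consider the class of maps $(i,x)\mapsto f_i(h(x))$. On $m$ points, the class $\mathcal H$ induces at most
$$\sum_{j\le d_N}\binom mj\binom N2^j\le(4N^2)^{d_N}(5/4)^m$$
patterns [19]. Given such a pattern, $\mathcal F$ induces at most $4^{d_{\rm VC}}(5/4)^{m_i}$ labelings on the $m_i$ points of task $i$. If the $m$ points are shattered, then
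$$2^m\le(4N^2)^{d_N}\,4^{\hat nd_{\rm VC}}\,(25/16)^m.$$
The pooled class therefore has VC dimension at most $D=\lceil C(d_N\log N+\hat nd_{\rm VC})\rceil$, where $D\ge\hat n$.

If $D>n\hat n$, every consistent learner has CMI at most $n\hat n\log2\le D$. Otherwise, apply (6) with sample size $n\hat n$, and note that $n\hat n/D\le n$. Both (6) and (7) hold for every realizable supersample. They therefore apply when each sample pair is drawn from its own task, which proves the claim. ∎
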